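\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathcal G}
\newcommand{\V}{\mathcal V}
\newcommand{\LL}{\mathcal L}
\newcommand{\dd}{\mathrm d}
\newcommand{\goes}{\rightsquigarrow}

\title{Outer-synchronization by Sampling Times Alone:\\ A Generic Necessary and Sufficient Condition for Analytic Sigmoidal Hopfield Networks without Self-connections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which recurrent neural networks can be outer-synchronized by push-based decentralized data-sampling, when the sampling times are fixed in advance and nothing else may be changed. The networks have arbitrary constant weights, no self-connections, and bounded, strictly increasing, analytic activations of bounded slope. For every such network and almost every constant input, we prove that suitable sampling times exist if and only if the equilibrium is unique. They can then be taken periodic, and convergence is global and exponential, even if the equilibrium is unstable without sampling. Centralized sampling can give exponential convergence only if the Jacobian at the equilibrium is Hurwitz. If a nonconstant periodic input reaches every neuron through the connections, and the slopes decay like $o(1/|x|)$, no further condition is needed. For linear networks with negative diagonal, decentralized sampling gives convergence in finite time exactly when the system matrix is nonsingular. All schedules are free of Zeno behavior. Three examples illustrate the results.
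\end{abstract}

\section{Introduction}

A recurrent neural network of the type introduced by \citet{Hopfield} is outer-synchronized if any two of its trajectories approach each other. Its long-term response is then determined by the input alone, which is what many uses in optimization and signal processing require.

For networks that run in continuous time, many sufficient conditions are known. See \citet{Forti} for diagonal stability, and \citet{Davydov}, \citet{Centorrino} and \citet{Gokhale} for sharp contraction tests in weighted $l_1$, $l_\infty$ and Euclidean norms.

In a digital realization, neurons exchange their states only at discrete instants. \citet{Lu}, the starting point of this paper, proposed a centralized scheme with one common clock and a push-based decentralized scheme in which each neuron broadcasts on its own clock. They called a rule structure-dependent if it computes the sampling times from the coefficients of the network without observing the state, and they gave such rules under weighted diagonal dominance conditions. Asynchronous sampling of more general systems was studied by \citet{Mazo}, \citet{Xiao} and \citet{Cantoni}. In this literature the unsampled system is already stable, and the aim is to keep the sampling error harmless. This leaves open how much a structure-dependent rule can achieve, and whether separate clocks can achieve more than a common one.

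Timing is known to have a stabilizing effect in other settings. Desynchronized updates can change the stability of a linear iteration; see the survey of \citet{Kozyakin}. Delays can be inserted deliberately \citep{Fridman}. Unstable systems can also be stabilized by time-varying gains \citep{Brockett}, by vibrating the weights \citep{Nobili}, or by switching the topology according to the observed state \citep{Zhang}. In the present problem the weights are fixed, no control is added, and one list of sampling times must serve all initial values of a nonlinear system.

Our purpose is to determine when such a list exists. We consider constant weights, no self-connections and analytic sigmoidal activations (Assumption \ref{A}). Two equilibria are an evident obstruction, since both remain at rest under every schedule. Theorem \ref{main} shows that, for every weight matrix and almost every constant input, there is no other obstruction. No dominance, symmetry or stability is required. Theorem \ref{periodic} shows that even this obstruction disappears when a nonconstant periodic input reaches all neurons, provided that $xg_i'(x)\to0$ at infinity. Theorem \ref{linear} settles the linear case with negative diagonal. These are existence results: the schedules may be long and their transients large.

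The proofs borrow several ideas. Our genericity condition is the condition on nested principal minors of \citet{Fisher}, who used it for stabilization by diagonal scaling. The auxiliary maps in Section \ref{held} are nonlinear relaxation steps \citep{Ortega}, and moving a continuum of states by means of a Lie algebra of vector fields is the method of ensemble control \citep{AC,AS}. That saturation by a strong input erases the initial state is familiar from reservoir computing \citep{Manjunath}. Here the saturation is produced by the sampling, however weak the input is.

\section{Preliminaries and problem formulation}

A \emph{schedule} assigns to each neuron $i=1,\dots,n$ a sequence $0=t^i_0<t^i_1<\cdots$ tending to infinity. It does not depend on the initial value. It is \emph{centralized} if all neurons have the same sequence. The push-based system of \citet{Lu}, with constant weights, is
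\begin{equation}\label{sys}
\dot u_i(t)=-\gamma_iv_i(t)+\sum_{j=1}^na_{ij}g_j\big(v_j(t)\big)+I_i(t),\qquad
v_i(t)=u_i(t^i_k)\ \text{ for }t\in[t^i_k,t^i_{k+1}).
\end{equation}
We call $u$ the \emph{internal state} and $v$ the \emph{held state}.

\begin{assumption}\label{A}
For every $i$, $\gamma_i>0$ and $a_{ii}=0$. The function $g_i:\R\to\R$ is real-analytic, strictly increasing and bounded, and its derivative is bounded.
\end{assumption}

The logistic function, $\tanh$ and $\arctan$ are admissible. We write $\|\cdot\|$ for the maximum norm and $e_j$ for the $j$th unit vector. The graph of a matrix $A=(a_{ij})$ has an edge $j\to i$ when $i\ne j$ and $a_{ij}\ne0$.

\begin{definition}
A schedule \emph{outer-synchronizes} \eqref{sys} if $\|u(t)-\tilde u(t)\|\to0$ for any two solutions. It does so \emph{exponentially} if there are $C,\lambda>0$ such that $\|u(t)-\tilde u(t)\|\le Ce^{-\lambda t}\|u(0)-\tilde u(0)\|$ for any two solutions and all $t\ge0$.
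\end{definition}

Until Section \ref{forced} the input is constant. Put
\[
c_i(v)=\frac1{\gamma_i}\Big(\sum_{j}a_{ij}g_j(v_j)+I_i\Big),\qquad f_i(v)=\gamma_i\big(c_i(v)-v_i\big),\qquad M=\sup_v\|c(v)\|<\infty .
\]
Then \eqref{sys} reads $\dot u=f(v)$, and $c_i$ does not depend on $v_i$. An \emph{equilibrium} is a zero of $f$. One exists by Brouwer's theorem applied to $c$.

\begin{definition}
An equilibrium $u^*$ is \emph{regular} if, for some numbering of the neurons, all leading principal minors of $J=f'(u^*)$ are nonzero.
\end{definition}

No condition is placed on the signs of these minors.

\begin{definition}
A \emph{block} is a finite succession of the following operations on $(u,v)\in\R^{2n}$:
\begin{itemize}
\item \emph{waiting} for a time $T\ge0$, which replaces $u$ by $u+Tf(v)$;
\item \emph{sampling} a neuron $j$, which replaces $v_j$ by $u_j$.
\end{itemize}
We write $K\goes K'$ if, for every $\epsilon>0$, some block maps $K$ into the $\epsilon$-neighborhood of $K'$.
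\end{definition}

Each block is a smooth and globally Lipschitz map. Hence $\goes$ is transitive.

Two blocks will be used repeatedly. To \emph{fire $j$ with multiplier $m<1$} is to sample $j$, wait for time $(1-m)/\gamma_j$, and sample $j$ again. The other held values do not change, so $c_j(v)$ is constant during the wait, and the result is
\begin{equation}\label{fire}
u_j^+=v_j^+=c_j(v)+m\big(u_j-c_j(v)\big),\qquad
u_k^+=u_k+\frac{1-m}{\gamma_j}f_k\big(v+(u_j-v_j)e_j\big)\quad(k\ne j).
\end{equation}
A \emph{flush} fires $1,\dots,n$ in turn with multiplier $0$. After its firing, neuron $j$ has $|u_j|=|v_j|\le M$, and $|\dot u_j|\le2\gamma_jM$ for the rest of the flush. Thus a flush maps all of $\R^{2n}$ into a ball $\|(u,v)\|\le R_0$.

\section{Structure-dependent data-sampling with constant input}

\subsection{Centralized data-sampling}

We first record the obstructions.

\begin{proposition}\label{nec}
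Let Assumption \ref{A} hold and let $I$ be constant. If a schedule outer-synchronizes \eqref{sys}, then the equilibrium is unique. If it does so exponentially, then $J$ is nonsingular. If in addition the schedule is centralized, then all eigenvalues of $J$ have negative real part.
\end{proposition}

\begin{proof}
Every equilibrium is a constant solution under every schedule, which gives the first claim. Differentiating the exponential estimate at the equilibrium shows that all solutions of $\dot u=Jv$ tend to zero under the same schedule. A null vector of $J$ is a constant solution of this equation, so $J$ is nonsingular. A centralized schedule with steps $h_k$ multiplies an eigenvector with eigenvalue $\lambda$ by $\prod_k(1+h_k\lambda)$. If $\operatorname{Re}\lambda\ge0$, every factor has modulus at least one.
\end{proof}

\subsection{Push-based decentralized data-sampling}

With separate clocks, the position of the eigenvalues no longer matters.

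\begin{theorem}\label{linear}
Let $J$ be a real $n\times n$ matrix with negative diagonal entries. For the system $\dot u=Jv$, there is a block that maps all of $\R^{2n}$ to zero if and only if $J$ is nonsingular.
\end{theorem}

\begin{proof}
If $Jx=0$, every block fixes $(x,x)$. Conversely, let $J$ be nonsingular. Formula \eqref{fire} holds with $f(v)=Jv$, $\gamma_j=-J_{jj}$ and $c_j(v)=v_j+(Jv)_j/\gamma_j$. Blocks are linear maps, so it suffices to send each single state to zero: we can then annihilate the successive images of the vectors of a basis. We may also assume that the graph of $J$ is strongly connected. Otherwise we treat its strongly connected components in an order in which no edge points backwards. The diagonal blocks of $J$ are nonsingular, and the components already treated stay at zero.

\emph{Step 1.} Firing $j$ with multiplier $0$ sends $(x,0)$ to $(x+x_jJe_j/\gamma_j,0)$. Call this firing \emph{proper} if $x_j\ne0$. We claim that from any $x\ne0$ there is a sequence of proper firings that involves every neuron.

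For any $j$, proper firings lead through nonzero vectors to a vector with $x_j\ne0$. Indeed, if $x_j=0$, take a shortest path from the support of $x$ to $j$ and fire its first vertex. The second vertex enters the support, and we repeat.

Suppose that $x\ne0$ and that two neurons $j\ne k$ have not yet fired. Make $x_j\ne0$. If firing $j$ leaves a nonzero vector, fire it. If not, $J^{-1}x$ is a nonzero multiple of $e_j$, and we make $x_k\ne0$ instead. A firing of $i$ changes only the $i$th entry of $J^{-1}x$. So either $j$ fires on the way, or $(J^{-1}x)_j$ is still nonzero, in which case we fire $k$ and retain a nonzero vector. In all cases $j$ or $k$ has fired and $x\ne0$. When just one neuron is left, make its entry nonzero and fire it. This proves the claim.

\emph{Step 2.} Let $(u,v)\ne0$. If $v=0$, put $x=u$. If $v\ne0$, put $x=Jv$; waiting for a long time $T$ and dividing the state by $T$ brings it arbitrarily close to $(x,0)$. By linearity it is therefore enough to send to zero each state $s$ near $(x,0)$.

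Take the sequence of Step 1 for $x$, and a small $\zeta\in\R^n$. Starting from $s$, fire the same neurons in the same order, each time with the multiplier
\[
m=\frac{\zeta_j-c_j(v)}{u_j-c_j(v)},
\]
so that $v_j$ becomes $\zeta_j$. At $s=(x,0)$, $\zeta=0$, all denominators are nonzero and all multipliers vanish. Hence this procedure is well defined for $s$ near $(x,0)$ and $\zeta$ in a small closed ball about $0$. It ends at $(U(s,\zeta),\zeta)$ with $U$ continuous. For fixed $s$ and large $T$, the map $\zeta\mapsto-J^{-1}U(s,\zeta)/T$ sends the ball into itself, so it has a fixed point. Use this $\zeta$ and wait for time $T$. Then $u=U(s,\zeta)+TJ\zeta=0$, and sampling all neurons gives $v=0$.
\end{proof}

The main result is the following global statement.

\begin{theorem}\label{main}
Let Assumption \ref{A} hold and let $I$ be constant.
\begin{enumerate}
\item[(i)] If \eqref{sys} has exactly one equilibrium and it is regular, then some periodic schedule outer-synchronizes \eqref{sys} exponentially.
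\item[(ii)] Fix any $\gamma_i$, $a_{ij}$ and $g_i$ satisfying Assumption \ref{A}. For Lebesgue almost every $I\in\R^n$, the following are equivalent: some schedule outer-synchronizes \eqref{sys}; some periodic schedule does so exponentially; the equilibrium is unique.
\end{enumerate}
\end{theorem}

For (i), we translate the equilibrium to the origin and subtract constants from the activations. Thus we assume $I=0$ and $g_i(0)=0$, which preserves Assumption \ref{A}. We first bring the held state close to zero, simultaneously for all initial values. We then do the same for the internal state, and finish with Theorem \ref{linear}.

\subsection{Contraction of the held state}\label{held}

For $m\in\R$, let $S_j^m:\R^n\to\R^n$ replace $v_j$ by $c_j(v)+m(v_j-c_j(v))$ and leave the other coordinates unchanged. Since $c_j$ does not depend on $v_j$, we have $S_j^mS_j^{m'}=S_j^{mm'}$. The maps with $m\ne0$ generate a group $\G$ of globally Lipschitz analytic diffeomorphisms that fix the origin.

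\begin{proposition}\label{relax}
Let Assumption \ref{A} hold and let $0$ be the only equilibrium. For every compact $K\subset\R^n$ and every neighborhood of $0$, some element of $\G$ maps $K$ into that neighborhood.
\end{proposition}

\begin{proof}
Order the strongly connected components of the graph of $A$ so that no edge points backwards. When the earlier components are frozen at zero, a component is itself a network satisfying Assumption \ref{A}. Its equilibrium is unique, because any equilibrium extends over the later components by Brouwer's theorem. Its maps $S_j^m$ change no other coordinates and do not depend on the later ones. By the Lipschitz argument that makes $\goes$ transitive, we may treat the components one after another. So assume that the graph is strongly connected.

Let $X_j=(v_j-c_j(v))\partial_{v_j}$, whose flow is $S_j^{e^t}$. Write $\phi^*X=(\phi')^{-1}X\circ\phi$, and let $\V$ be the linear span of the fields $\phi^*X_j$ with $\phi\in\G$. The flow of each of these generating fields lies in $\G$, and $\V$ is invariant under $\G$.

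\emph{Step 1: the values of $\V$ span $\R^n$ at every $v\ne0$.} The dimension of this span is constant on orbits of $\G$. The set $\{j:v_j\ne c_j(v)\}$ is nonempty, since $v$ is not an equilibrium. If it is not the whole network, there is an edge from some $j$ inside it to some $k$ outside it. As $g_j$ is strictly increasing, applying $S_j^m$ with $m\ne1$ close to $1$ adds $k$ to the set and removes nothing. So the orbit contains a point at which $X_1,\dots,X_n$ are independent.

\emph{Step 2: a Lie algebra containing $\V$.} A \emph{test functional} is a map $\eta(X)=\int\langle\rho(v),X(v)\rangle\,\dd v$ with $\rho\in C_c^\infty(\R^n;\R^n)$. Let $\LL$ be the space of analytic vector fields annihilated by every test functional that annihilates $\V$. By dominated convergence, an analytic field belongs to $\LL$ if it is a locally bounded, almost everywhere limit of a sequence in $\LL$.

Let $\eta$ be a test functional that annihilates $\V$. Then so is $\eta\circ\phi^*$ for $\phi\in\G$. Hence $\LL$ is invariant under $\G$, and differentiation along the flows gives $[\V,\LL]\subset\LL$. For $X\in\LL$, the map $Y\mapsto\eta([Y,X])$ is a test functional, by integration by parts. It annihilates $\V$, and therefore $\LL$. Thus $\LL$ is a Lie algebra.

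Now let $(y,z)$ be global analytic coordinates, where $z$ may be a vector, and put $\sigma_m(y,z)=(y,mz)$. We claim that
\begin{equation}\label{scale}
z\cdot\partial_z\in\LL,\quad X\in\LL\quad\Longrightarrow\quad\sigma_m^*X\in\LL\ \text{ for all real }m\ne0 .
\end{equation}
With $\eta$ as above, the function
\[
F(m)=m\,\eta(\sigma_m^*X)=\eta\big(mX_y(y,mz)\cdot\partial_y+X_z(y,mz)\cdot\partial_z\big)
\]
is analytic on all of $\R$. The derivatives of $t\mapsto e^{-t}F(e^t)$ at $t=0$ are the values of $\eta$ on iterated brackets of $z\cdot\partial_z$ with $X$, so they all vanish. Hence $F\equiv0$, which proves \eqref{scale}.

\emph{Step 3: $\LL$ contains a globally attracting field.} Let $\bar g_i=\frac12(g_i(+\infty)+g_i(-\infty))$. Let $c_j^k$ be obtained from $c_j$ by replacing $g_i(v_i)$ with $\bar g_i$ for all $i<k$, and put $z_k=v_k-c_k^k$. Since $c_k^k$ depends only on $v_{k+1},\dots,v_n$, the functions $(z_1,\dots,z_{k-1},v_k,\dots,v_n)$ are global analytic coordinates for each $k=1,\dots,n+1$. We show by induction that, in the $k$th coordinate system, $\LL$ contains
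\begin{equation}\label{fields}
z_i\partial_{z_i}\quad(i<k),\qquad (v_j-c_j^k)\partial_{v_j}\quad(j\ge k).
\end{equation}
For $k=1$ these are the $X_j$. On passing from the $k$th system to the next, the fields with $i<k$ keep their form, and the field with $j=k$ becomes $z_k\partial_{z_k}$. For $j>k$, we apply \eqref{scale} to the variable $z_k$ and find that $\LL$ contains
\[
\Big[v_j-c_j^{k+1}-\frac{a_{jk}}{\gamma_j}\big(g_k(c_k^k+mz_k)-\bar g_k\big)\Big]
\Big(\partial_{v_j}-\frac1m\frac{\partial c_k^k}{\partial v_j}\partial_{z_k}\Big).
\]
Average the fields for $m$ and $-m$, and let $m\to\infty$. The average is locally bounded and tends to $(v_j-c_j^{k+1})\partial_{v_j}$ wherever $z_k\ne0$. This proves \eqref{fields} for $k+1$.

In particular, $z\cdot\partial_z\in\LL$ for $z=(z_1,\dots,z_n)$. Let $z^*$ be the value of $z$ at $v=0$. If $z^*\ne0$, then Step 1 applies at the point $z=0$. For $X\in\V$, written in the coordinates $z$, \eqref{scale} shows that the field $z\mapsto X(mz)$ lies in $\LL$. Letting $m\to0$, we conclude that $\LL$ contains every field that is constant in these coordinates. Whether or not $z^*=0$, we obtain
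\[
W_0=(z^*-z)\cdot\partial_z\in\LL .
\]
The function $V=\sum_k(z_k-z_k^*)^2$ is proper, vanishes only at $v=0$, and satisfies $W_0V=-2V$.

\emph{Step 4: uniform approximation away from the origin.} Fix $0<2\epsilon<R$ with $K\subset\{V\le R\}$, and let $K'=\{\epsilon\le V\le R\}$. We claim that $W_0$ is a uniform limit on $K'$ of elements of $\V$. By the Hahn--Banach theorem, it suffices to show that every $\R^n$-valued measure $\mu$ on $K'$ that annihilates $\V$ also annihilates $W_0$.

By Step 1 and compactness, finitely many generating fields $Y_1,\dots,Y_q$ span $\R^n$ at every point of $K'$. For $t\in\R^q$, let $\psi_t=e^{t_qY_q}\circ\cdots\circ e^{t_1Y_1}\in\G$. Take $\chi\in C_c^\infty(\R^q)$ nonnegative, of integral one, and supported near $0$. The functional
\[
\eta(X)=\int\!\!\int\chi(t)\,\big\langle\psi_t'(v)^{-1}X(\psi_t(v)),\,\dd\mu(v)\big\rangle\,\dd t
\]
annihilates $\V$. It is also a test functional. Indeed, $t\mapsto\psi_t(v)$ is a submersion at $t=0$ for each $v\in K'$. After a finite partition of unity in $v$, we can therefore replace $n$ of the variables $t_i$ by the new variable $\psi_t(v)$. Integrating out the other variables and $v$ leaves a smooth, compactly supported density. Thus $\eta(W_0)=0$. Shrinking the support of $\chi$ gives $\int\langle W_0,\dd\mu\rangle=0$.

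\emph{Step 5: conclusion.} By Step 4 there is a finite combination $W=\sum_r\alpha_r\tilde Y_r$ of generating fields with $WV\le-\epsilon$ on $K'$. Let $\phi_h\in\G$ be the composition of the maps $e^{h\alpha_r\tilde Y_r}$. Then $V\circ\phi_h=V+hWV+O(h^2)$ uniformly on $\{V\le R\}$. For small $h>0$, the map $\phi_h$ lowers $V$ by at least $h\epsilon/2$ on $K'$, and sends $\{V\le\epsilon\}$ into $\{V\le2\epsilon\}$. Some power of $\phi_h$ therefore maps $K$ into $\{V\le2\epsilon\}$.
\end{proof}

Long waits allow the sampled network to imitate the maps $S_j^m$. For $l=0,\dots,n$, put
\[
K_l(R)=\{(u,v):\ v=0,\ u_1=\dots=u_l=0,\ \|u\|\le R\}.
\]

\begin{proposition}\label{simulate}
Under the hypotheses of Proposition \ref{relax}, $\R^{2n}\goes K_0(R_0)$.
\end{proposition}

\begin{proof}
Wait for a long time $T$, and then fire $j$ with multiplier $-m/(\gamma_jT)$. By \eqref{fire}, the new held state is
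\[
S_j^m(v)-\frac m{\gamma_jT}\big(u_j-c_j(v)\big)e_j .
\]
As $T\to\infty$, this tends to $S_j^m(v)$ uniformly on bounded sets of $(u,v)$. Blocks preserve boundedness. By induction on the length of a word, for each $\phi\in\G$ and each bounded set, some block produces a held state uniformly as close to $\phi(v)$ as we wish.

Now apply a flush, then such a block with $\phi$ from Proposition \ref{relax}, and then a second flush. The second flush gives $\|u\|\le R_0$. Its effect on the held state is the continuous map $S_n^0\circ\cdots\circ S_1^0$, which fixes $0$ and does not involve $u$. So the final held state is arbitrarily small.
\end{proof}

\subsection{Contraction of the internal state}

The remaining internal state is bounded but not small. A neuron can discard its part only by broadcasting it, which passes a nonlinear image of it to the neighbors. We let those neighbors that are already at zero sample just after the broadcast begins. They then hold a very small copy of what they are about to receive, and can cancel it while staying in the linear range of their activations.

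\begin{proposition}\label{clear}
Let Assumption \ref{A} hold with $I=0$ and $g_i(0)=0$. If the $l$th leading principal minor of $J=f'(0)$ is nonzero, then for every $R$ there is $R'$ with $K_{l-1}(R)\goes K_l(R')$.
\end{proposition}

\begin{proof}
Let $K=K_{l-1}(R)$ and $N=\{1,\dots,l\}$. Regard $y=g_l(u_l)$ and $r=u-u_le_l$ as functions of the initial state in $K$. Note that $r_i=0$ for $i\in N$. Define $x^0\in\R^n$ by $x^0_i=a_{il}/\gamma_l$, and let $D=\{i<l:x_i^0\ne0\}$. If $D$ is empty, it suffices to fire $l$ with multiplier $0$. So let $D\ne\emptyset$.

Paths in this proof are taken in the graph of $J$. Let $N'\supset D$ be the set of vertices reachable from $D$ by paths within $N$. Then $J_{ij}=0$ for $i\in N\setminus N'$ and $j\in N'$. Hence the principal submatrix of $J$ on $N'$ is nonsingular.

Call a continuous map $K\to\R^{2n}$ \emph{attainable} if there are blocks indexed by $\delta>0$ whose final states $(u,v)$ are such that $(u,v/\delta)$ converges to this map, uniformly on $K$, as $\delta\to0$. We denote the limit by $(u,w)$. By a diagonal argument, uniform limits of attainable maps are attainable. Two operations preserve attainability. Waiting for time $\tau/\delta$, with $\tau\ge0$, gives
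\begin{equation}\label{F}
u^+=u+\tau Jw,\qquad w^+=w .
\end{equation}
By \eqref{fire}, firing $i$ with multiplier $\delta\theta$, for any real $\theta$, gives
\begin{equation}\label{P}
u_i^+=0,\quad w_i^+=w_i+\frac{(Jw)_i}{\gamma_i}+\theta u_i,\qquad
u_k^+=u_k+\frac{a_{ki}}{\gamma_i}g_i(u_i),\quad w_k^+=w_k\quad(k\ne i).
\end{equation}
For constant vectors $x,\omega\in\R^n$, let $[x,\omega]$ denote the map $(u,w)=(r+yx,\,y\omega)$. Fix a small $\epsilon>0$, and put $\omega_i^0=\epsilon^ix_i^0$ for $i\in D$ and $\omega_i^0=0$ otherwise. Here $\epsilon^i$ is the $i$th power of $\epsilon$.

\emph{Step 1: $[x^0,\omega^0]$ is attainable.} Fire $l$ with multiplier $0$. During this firing, sample each $i\in D$ once, at time $t_i=\delta\epsilon^i/\gamma_l$ after its start. Until then $\dot u_i=a_{il}y+O(\delta)$, so $v_i=\delta y\omega_i^0+O(\delta^2)$. At the end of the firing, $u=r+yx^0+O(\delta)$ and
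\[
u_l=v_l=\sum_{i\in D}\Big(\frac1{\gamma_l}-t_i\Big)a_{li}g_i(v_i).
\]
Therefore
\[
c_l(v)=\delta\alpha y+O(\delta^2),\qquad v_l-c_l(v)=-\delta^2\beta y+O(\delta^3),
\]
where
\[
\alpha=\frac1{\gamma_l}\sum_{i\in D}J_{li}x_i^0\epsilon^i,\qquad \beta=\frac1{\gamma_l}\sum_{i\in D}J_{li}x_i^0\epsilon^{2i}.
\]
If $J_{li}=0$ for all $i\in D$, then $v_l=O(\delta^2)$ and we are done. Otherwise $\alpha/\beta>0$ for small $\epsilon$. Fire $l$ twice more, with multiplier $-(\alpha/(\delta\beta))^{1/2}$. This multiplies $v_l-c_l(v)$ by $\alpha/(\delta\beta)$, and so makes $v_l=O(\delta^2)$. The two firings take time $O(\delta^{-1/2})$, during which $v=O(\delta)$. They change $u$ by only $O(\delta^{1/2})$.

\emph{Step 2: admissible moves.} Let $[x,\omega]$ be attainable. By \eqref{F}, we may let $x$ \emph{flow} forward along $\dot x=J\omega$.

If $i\in N$, $x_i=0$ and $(J\omega)_i\ne0$, we may also \emph{reset} $\omega_i$ to any value, without changing anything else. To see this, flow for a short time $\tau$, so that $u_i=\tau(J\omega)_iy$. Then apply \eqref{P}, with $\theta$ chosen to make $w_i^+$ the desired multiple of $y$. The total change of $u$ is $O(\tau)$, and we let $\tau\to0$.

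More generally, let $x$ vanish on $Z\subset N$, and suppose that every vertex of $Z$ is reachable within $Z$ from some $k\in Z$ with $(J\omega)_k\ne0$. Then we may reset all $\omega_i$ with $i\in Z$ arbitrarily. Indeed, if we reset such an $\omega_k$ to any value outside a finite set, no nonzero entry of $J\omega$ becomes zero, and the entries at the out-neighbors of $k$ become nonzero. Repeating this makes $J\omega$ nonzero throughout $Z$. We then reset the entries in turn to values arbitrarily near the desired ones, again avoiding finite sets, and pass to the limit.

\emph{Step 3: steering $x$ to zero on $N$.} For $j=1,\dots,l$, define
\[
x^j=\begin{cases}x^{j-1}+x_j^{j-1}Je_j/\gamma_j,&j\in D,\\ x^{j-1},&j\notin D.\end{cases}
\]
These vectors vanish on $N\setminus N'$. So there is $\zeta$, supported in $N'$, such that $x^l+J\zeta$ vanishes on $N$. Neither the $x^j$ nor $\zeta$ depends on $\epsilon$. To \emph{finish} a neuron $i$ will mean to reset $\omega_i$ to $\epsilon^l\zeta_i$.

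Starting from $[x^0,\omega^0]$, first finish all neurons in $Z=N'\setminus D$. Step 2 allows this. Each of them is reachable within $Z$ from a vertex $k\in Z$ with an in-neighbor in $D$, and $(J\omega^0)_k$ is then a nonzero polynomial in $\epsilon$.

Next run one \emph{phase} for each $j\in D$, in increasing order. If $j$ is already finished, its phase is empty. Otherwise flow until $x_j=0$, and finish $j$. Whenever a coordinate $x_i$ with $i\in D$ reaches zero for the first time during a phase $j<i$, its end included, act as follows:
\begin{itemize}
\item if $x_i^{i-1}=0$, finish $i$;
\item if $x_i^{i-1}x_i^0<0$, reset $\omega_i$ to $-\omega_i$;
\item if $x_i^{i-1}x_i^0>0$, do nothing.
\end{itemize}
There are finitely many resets. Each occurs when the coordinate concerned arrives at zero along a straight segment from nonzero values. Its velocity is then nonzero, so Step 2 permits these resets, even if several coincide.

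We claim that, for small $\epsilon$, phase $j$ starts at $x^{j-1}+O(\epsilon)$ and ends at $x^j+O(\epsilon)$. By induction it is enough to deduce the second assertion from the first. If $j$ is already finished, then $x_j^{j-1}=0$ and $x^j=x^{j-1}$. If not, then $x_j\omega_j>0$ at the start of the phase. This is clear when $x_j^{j-1}x_j^0>0$. When $x_j^{j-1}x_j^0<0$, the coordinate has passed through zero, so $\omega_j$ has been reversed. When $x_j^{j-1}=0$, it has not yet reached zero, so it keeps its initial sign.

Throughout the phase, $|\omega_j|=\epsilon^j|x_j^0|$, while all other entries of $\omega$ are $O(\epsilon^{j+1})$, because $j<l$. Thus
\[
\dot x=\omega_j\big(Je_j+O(\epsilon)\big).
\]
Since $J_{jj}=-\gamma_j$, the coordinate $x_j$ reaches zero, and it does so at $x^j+O(\epsilon)$. The claim follows.

After the last phase we have attained $[x^l+O(\epsilon),\epsilon^l\zeta]$. Flowing for time $\epsilon^{-l}$ gives $x=x^l+J\zeta+O(\epsilon)$. Choose first $\epsilon$ and then $\delta$ small. The resulting block is uniformly as close as we wish on $K$ to the map
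\[
(u,v)=\big(r+y(x^l+J\zeta),\,0\big),
\]
whose image lies in a fixed set $K_l(R')$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(i) Number the neurons so that all leading principal minors of $J$ are nonzero. Since $K_n(R)=\{0\}$, Propositions \ref{simulate} and \ref{clear} give $\R^{2n}\goes\{0\}$.

Let $\Phi_1$ be the block supplied by Theorem \ref{linear} for $J$, applied to the nonlinear system. It fixes the origin, and its derivative there is the corresponding linear block, which is zero. So $\Phi_1$ has Lipschitz constant at most $1/2$ on some ball about the origin, and maps that ball into itself. Choose a block $\Phi_0$ that maps $\R^{2n}$ into this ball, and let $L$ be its Lipschitz constant. For $2^k\ge2L$, the block $\Phi_1^k\circ\Phi_0$ has Lipschitz constant at most $1/2$ on $\R^{2n}$.

Precede this block by a sampling of all neurons, which does not increase distances, and repeat it periodically. The distance between two solutions is at least halved in each period, and grows by at most a fixed factor within a period. This is exponential outer-synchronization.

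(ii) The matrix $f'(u)=-\operatorname{diag}(\gamma_i)+A\operatorname{diag}(g_i'(u_i))$ does not depend on $I$. Each of its leading principal minors is analytic in $u$. None vanishes identically, since $\inf g_i'=0$ for a bounded increasing function. So the set where some minor vanishes has measure zero. Its image under the Lipschitz map $u\mapsto\big(\gamma_iu_i-\sum_ja_{ij}g_j(u_j)\big)_i$ also has measure zero. For $I$ outside this image, every equilibrium is regular. The equivalence now follows from (i) and Proposition \ref{nec}.
\end{proof}

\begin{remark}
For exponential outer-synchronization with constant input under Assumption \ref{A}, only one case remains undecided: the equilibrium is unique and $J$ is nonsingular, but every numbering of the neurons produces a vanishing leading principal minor.
\end{remark}

\section{Structure-dependent data-sampling with periodic input}\label{forced}

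Let $I(t)$ now be piecewise continuous and periodic, with mean $\bar I$. The function $Q(t)=\int_0^t(I(s)-\bar I)\,\dd s$ is periodic. Call neuron $j$ \emph{driven} if $Q_j\not\equiv0$, that is, if $I_j$ is not almost everywhere constant.

\begin{theorem}\label{periodic}
Let Assumption \ref{A} hold, and let $xg_i'(x)\to0$ as $|x|\to\infty$ for all $i$. Let $I$ be piecewise continuous and periodic, and suppose that every neuron is driven or is reachable from a driven neuron in the graph of $A$. Then some periodic schedule outer-synchronizes \eqref{sys} exponentially.
\end{theorem}

\begin{proof}
Define $c$, $f$ and $M$ with $\bar I$ in place of $I$, so that $\dot u=f(v)+\dot Q$. Since $Q$ is bounded, an initial flush sends all states into a compact set $K$. We follow all trajectories from $K$ together.

Call $j$ \emph{polarized} if $v_j>M$ on all these trajectories, or $v_j<-M$ on all of them. Suppose that $v_j-c_j(v)$ has the same strict sign on all trajectories. By compactness, a long wait followed by a sampling of $j$ polarizes $j$ with the opposite sign. No other held value changes. In particular, the sign of a polarized neuron can always be reversed.

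Let $j$ be driven. Firing it with multiplier $0$ at time $s$ gives
\[
u_j-c_j(v)=v_j-c_j(v)=Q_j(s+1/\gamma_j)-Q_j(s),
\]
which is the same number on all trajectories. If this number is zero, wait until $Q_j$ takes a different value and sample $j$. In either case $v_j-c_j(v)$ is now a nonzero constant, so $j$ can be polarized. We do this for all driven neurons.

Next let $j$ be polarized, and let $k$ be a neuron that is not driven, with $a_{kj}\ne0$. Fire $k$ with multiplier $0$, so that $v_k=c_k(v)$, and then reverse the sign of $j$. Since $g_j$ is strictly increasing, $v_k-c_k(v)$ now has the same strict sign on all trajectories. So $k$ can be polarized too. By the reachability hypothesis, we can polarize every neuron. Then there is $\kappa>0$ with $|f_j(v)|\ge\kappa$ for all $j$ on all trajectories.

Wait for a long time $T$ and sample all neurons. The sampled values are $U_j=Tf_j(v)+O(1)$. Put $\tau=3/\min_j\gamma_j$, and sample each $j$ again at the times $\tau-1/\gamma_j$ and $\tau$ after this instant. Before time $\tau$, neuron $j$ holds first $U_j$ and then $(2-\gamma_j\tau)U_j+O(1)$. For large $T$, both values have modulus at least $\kappa T/2$. Their derivatives with respect to the initial value $u(0)$ are $O(T)$, uniformly on $\R^n$.

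The last sampling interval of neuron $j$ has length $1/\gamma_j$. Its final state is therefore the integral of $\sum_ka_{jk}g_k(v_k)+I_j$ over that interval. The derivative of this state with respect to $u(0)$ is bounded by
\[
O(T)\,\max_k\sup_{|x|\ge\kappa T/2}g_k'(x),
\]
which tends to zero as $T\to\infty$. Choose $T$ so that the whole map has Lipschitz constant at most $1/2$ and its duration is a multiple of the period of $I$. Periodic repetition proves the theorem.
\end{proof}

\begin{remark}
In Theorem \ref{main}, the common limit is the equilibrium of the unsampled network. In Theorem \ref{periodic}, it is a periodic motion of large amplitude created by the schedule. It need not be close to any solution of the unsampled network.
\end{remark}

\section{Exclusion of Zeno behavior}

\begin{proposition}
The schedules in Theorems \ref{main} and \ref{periodic}, and the periodic repetition of the block in Theorem \ref{linear}, have inter-event times with a positive lower bound common to all neurons and initial values. Their solutions exist on $[0,+\infty)$.
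\end{proposition}

\begin{proof}
Since $u$ is continuous in time, repeated samplings of a neuron at one instant amount to a single sampling. Each period has positive length and contains finitely many distinct instants, which do not depend on the initial value. The least gap between consecutive instants is the required bound. Between them, the solution is the integral of a bounded function.
\end{proof}

\section{Numerical examples}

All values in this section are exact.

\emph{A linear saddle.} Consider $\dot u=Jv$ with
\[
J=\begin{bmatrix}-1&3\\3&-1\end{bmatrix},
\]
whose eigenvalues are $2$ and $-4$. Under every centralized schedule, the solution from $(1,1)^\top$ diverges. Now sample neuron 1 at times $0,\,2,\,13/4$ and neuron 2 at times $0,\,13/4$, and repeat with period $173/28$. Direct integration gives
\[
u(13/4)=\tfrac14qq^\top u(0),\qquad q=(1,9)^\top .
\]
The rest of the period is one common step of length $41/14$. Since $q^\top q=82$ and $q^\top Jq=-28$, we have $q^\top(q+\frac{41}{14}Jq)=0$. Hence every solution is zero from time $173/28+13/4=66/7$ on.

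\emph{An inhibitory ring.} Let $\dot u_i=-v_i-b\tanh v_{i-1}$, with indices modulo $3$ and $b>2$. The origin is the only equilibrium, because a composition of three decreasing maps has at most one fixed point. The Jacobian there has two eigenvalues with real part $b/2-1>0$. So the unsampled network is not contracting in any norm, and by Proposition \ref{nec} no centralized schedule gives exponential outer-synchronization. The leading principal minors are $-1$, $1$ and $-1-b^3$. By Theorem \ref{main}, a periodic decentralized schedule makes the origin globally exponentially stable, however large $b$ is.

\emph{A bistable pair.} Let
\[
\dot u_1=-v_1+3\tanh v_2+a\sin t,\qquad \dot u_2=-v_2+3\tanh v_1 .
\]
For $a=0$ there are three equilibria, so no schedule gives outer-synchronization. For every $a\ne0$, Theorem \ref{periodic} provides a periodic schedule that gives it exponentially.

\section{Conclusions}

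For analytic sigmoidal networks with constant weights and no self-connections, and for almost every constant input, structure-dependent decentralized data-sampling can achieve outer-synchronization exactly when the equilibrium is unique. With slopes of order $o(1/|x|)$, a nonconstant periodic input that reaches all neurons removes even this condition. Separate clocks can thus create exponential outer-synchronization in networks where neither continuous communication nor a common clock provides it.

The schedules are designed from the exact coefficients of the whole network. We have not bounded their periods, their transients or their sensitivity to timing errors. Such bounds, and the extension to nonlinear self-connections and time-varying weights, remain open.

\end{document}
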